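# Local Accuracy versus Stability in Distributed Weighted Least-squares Estimation with Edge Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives lower bounds for distributed weighted least-squares (WLS) estimation from self and edge measurements. Each self measurement is assumed to supply at least a fraction $1/\kappa$ of its node's information. For scalar variables, Gaussian Belief Propagation (BP) has two properties. On acyclic graphs, its mean-square distance to the WLS estimate is near-optimal at every round. On all graphs, it is stable: the gain from measurements to errors is bounded uniformly in time and network size. We show that for two-dimensional variables and large $\kappa$, no distributed algorithm has both properties, even on graphs of degree three. On this class, a stable algorithm must be slower than BP on some acyclic networks by a factor $\Omega(\sqrt\kappa/\log\kappa)$, and a factor $1+\sqrt\kappa$ suffices. For scalar variables and unrestricted degrees, we show that the worst-case rate $1-1/\kappa$ of BP is the best possible among algorithms with its accuracy on acyclic graphs.

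## 1 Introduction

Distributed estimation is a basic task in sensor networks, power grids and multi-agent systems. An algorithm for it should make good use of the measurements that have reached a node so far, and should also behave well when the network has cycles.

In this paper, we start from the distributed WLS algorithm of Marelli and Fu [1]. Yang, Zhang and Fu [2] showed that, for self and edge measurements, it coincides with Gaussian BP [3]. It is exact in finite time on acyclic graphs, and they proved that it converges at an explicit rate on cyclic graphs with scalar variables. They also viewed its $t$-th iterate as an estimate from the measurements within $t$ hops, and conjectured similar properties for vector variables. *We ask whether any algorithm with comparable $t$-hop accuracy can improve the scalar rate, or extend the guarantee to vector variables uniformly in the network size.*

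Earlier work mainly concerns particular iterations. Spectral conditions for the convergence of vector BP are given in [4, 5], and a Gaussian model that no damping stabilises is given in [6]. Convergence can be restored by an outer loop [7]. The work closest to our scalar result is [8], which shows that message passing for averaging is slow on regular graphs with a small spectral gap. Known lower bounds for broad classes of algorithms, such as [9], rest on the time that information needs to cross the graph. They apply equally to BP, so they cannot show that repairing BP has a cost.

Our lower bounds allow nonlinear updates, node identifiers, and unlimited memory and message size. With $\kappa$ as in Assumption 1 below, we obtain three results.

- We show that BP is within a factor $\sqrt{2\kappa}$ of the best $t$-round estimator on acyclic graphs. For degree at most three, it can be made stable with a slowdown of $1+\sqrt\kappa$.
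- For scalar variables and unrestricted degrees, we bound the worst-case rate of every algorithm in terms of its slowdown. Without slowdown, the worst case of the rate bound in [2] is optimal.
- For large $\kappa$ and $\delta\le1/\kappa$, we construct networks of degree at most three and dimension at most two on which BP reaches root-mean-square error $\delta$ in $O(\log\kappa\,\log(1/\delta))$ rounds. Every estimator with gain at most $1/\delta$ needs $\Omega(\sqrt\kappa\log(1/\delta))$ rounds there, even if it is designed for that network. The Chebyshev iteration attains this order.

## 2 PROBLEM FORMULATION

Each node $i$ of a connected graph has a variable $x_i\in\mathbb R^{n_i}$ and a set of neighbours $\mathcal N_i$. The measurements are
$$z_i=A_ix_i+v_i,\qquad z_e=B_{ij}x_i+B_{ji}x_j+v_e\quad(e=(i,j)).$$
Node $i$ holds $z_i$ and the measurements on its edges. The noises are independent Gaussian vectors, scaled to have identity covariance. Stacking gives $z=Hx+v$, and the WLS estimate is
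$$x^\star=\Psi^{-1}\alpha,\qquad \Psi=H^TH,\qquad\alpha=H^Tz.$$
A measurement of a linear form $f(x)$ with *weight* $w$ means the row $\sqrt w f$ of $H$. It contributes $wf(x)^2$ to the *energy* $\|Hx\|^2$.

**Assumption 1.** For a given $\kappa>1$, every node satisfies $A_i^TA_i\succeq\kappa^{-1}\Psi_{ii}\succ0$.

Let $\mathcal C_1(\kappa)$ be the class of finite networks satisfying Assumption 1 with all $n_i=1$. Let $\mathcal C_2(\kappa)$ be the class with all $n_i\le2$ and all degrees at most three. Define
$$D=\mathrm{diag}\{\Psi_{ii}\},\quad\Omega=I-D^{-1}\Psi,\quad\rho=1-\frac1\kappa,\quad\rho_c=\frac{\rho}{1+\sqrt{1-\rho^2}}\le e^{-1/\sqrt\kappa}.$$
The inequality $2|x_i^T\Psi_{ij}x_j|\le\|B_{ij}x_i\|^2+\|B_{ji}x_j\|^2$ gives
$$(1-\rho)D\preceq\Psi\preceq(1+\rho)D.\tag{1}$$
For scalar variables it also shows that $\bar\Omega=(|\Omega_{ij}|)$ has spectral radius at most $\rho$. This spectral radius is the rate bound of [2].

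We measure errors in the norms $\|x_i\|_D^2=x_i^T\Psi_{ii}x_i$ and $\|x\|_D^2=x^TDx$. By (1), $\|x^\star\|_D\le\sqrt\kappa\|z\|$.

**Definition 1.** A *$t$-round estimator* on a given network is a map $z\mapsto\hat x$ in which $\hat x_i$ depends only on the measurements held within distance $t$ of $i$. Its *error* at node $i$ is
$$\delta_i=\big(\mathbb E\|\hat x_i-x_i^\star\|_D^2\big)^{1/2},\qquad z\sim\mathbf N(0,I).$$
Its *gain* $L$ is the Lipschitz constant of $z\mapsto\hat x-x^\star$. The least error of any $t$-round estimator is denoted by $\delta_i^\star(t)$.

**Definition 2.** A *distributed algorithm* on a class of networks computes $\hat x_i(t)$ from $t$, $\kappa$ and the data held within distance $t$ of $i$. The data are the identifiers, neighbour lists, coefficients and measurements. Let $L(t)$ be the supremum of its gain at round $t$ over the class.

The algorithm is *stable* if $\sup_tL(t)<\infty$. It has *slowdown* $K\ge1$ if, for some constant $C_0$,
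$$\delta_i(t)\le C_0\,\delta_i^\star(\lfloor t/K\rfloor)$$
for all $i$, all $t$ and all acyclic networks in the class.

**Remark 1.** The optimum $\delta_i^\star(t)$ is attained by the conditional expectation of $x_i^\star$ given the measurements within $t$ hops. Slowdown 1 is thus a finite-time form of the filtration property discussed in [2]. It implies exactness on a tree once $t$ reaches the diameter. Stability is much weaker than a uniform geometric error bound. Both $C_0$ and the bound on $L(t)$ may depend arbitrarily on $\kappa$.

## 3 Main Results

We first show what can be achieved. We then reduce arbitrary estimators to polynomials and derive the two lower bounds.

**Distributed WLS Algorithms**

*Algorithm 1* [1, 2]. Starting from zero messages at $t=-1$, node $i$ sends to each $j\in\mathcal N_i$
$$\Sigma_{i\to j}(t)=\Big(\Psi_{ii}-\sum_{u\in\mathcal N_i\setminus j}\Psi_{iu}\Sigma_{u\to i}(t-1)\Psi_{ui}\Big)^{-1},$$
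$$x_{i\to j}(t)=\Sigma_{i\to j}(t)\Big(\alpha_i-\sum_{u\in\mathcal N_i\setminus j}\Psi_{iu}x_{u\to i}(t-1)\Big).$$
The estimate $\hat x_i(t)$ is given by the same formulas with sums over all of $\mathcal N_i$. We write $\hat x(t)=W_t\alpha$.

This recursion is block elimination on the *computation tree*, whose nodes are the non-backtracking walks of length at most $t$ from $i$. Hence $\hat x_i(t)$ is the root component of the solution of the system obtained by copying $\Psi$ and $\alpha$ onto that tree [3].

Let $T_s$ be the Chebyshev polynomial of degree $s$, and put $\Pi_s=T_s(\Omega/\rho)/T_s(1/\rho)$. By (1), $\|\Pi_s\|_D\le\min\{1,2\rho_c^s\}$. The Chebyshev estimate $y(s)=(I-\Pi_s)x^\star$ is a polynomial in $\Omega$ of degree less than $s$ applied to $D^{-1}\alpha$. It is therefore an $s$-round estimator, and it satisfies
$$L\le2\sqrt\kappa\,\rho_c^s,\qquad\delta_i\le2\sqrt{n_i\kappa}\,\rho_c^s.\tag{2}$$

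*Algorithm 2.* Given $K\ge1$ and $t$, put $k=\lfloor t/K\rfloor$ and $s=t-k$. Compute $y(s)$ and its residual $\alpha-\Psi y(s)$ in $s$ rounds. Then run Algorithm 1 on the residual and output $y(s)+W_k(\alpha-\Psi y(s))$. For $K=1$ this is Algorithm 1.

**Theorem 1.** *Under Assumption 1, the following hold.*

- *(a) If the nodes within distance $t$ of $i$ induce a tree, then Algorithm 1 has $\delta_i(t)\le\sqrt{2\kappa}\,\delta_i^\star(t)$. Algorithm 2 has slowdown $K$.*
- *(b) On $\mathcal C_1(\kappa)$, Algorithm 2 has $L(t)\le3\kappa\,(\rho^{1/K}\rho_c^{1-1/K})^t$.*
- *(c) For degree at most three, any dimensions and $K=1+\sqrt\kappa$, Algorithm 2 has $L(t)\le6\kappa\,(2/e)^{t/K}$.*

**Proof.** Change local coordinates so that $D=I$.

(a) Let $B$ be the ball of radius $t$ around $i$, and let $b$ be a unit vector supported at $i$. Put $g=\Psi^{-1}b$ and $g'=\Psi_{BB}^{-1}b$, extended by zero. Then
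$$b^T(x^\star-\hat x(t))=(H(g-g'))^Tz.$$
The vector $g'$ is the $\Psi$-orthogonal projection of $g$ onto the vectors supported in $B$. Comparing it with the restriction of $g$ to $B$ gives
$$\|H(g-g')\|^2\le2\sum_{j\notin B}\|g_j\|^2\le2\kappa\sum_{j\notin B}\|A_jg_j\|^2.$$
Here $A_jg_j$ is the coefficient in $b^Tx^\star$ of $z_j$, which node $i$ cannot see. Summing over an orthonormal basis of vectors $b$ proves the first claim.

The error of Algorithm 2 is $F_k\Pi_s\alpha$, where $F_k=\Psi^{-1}-W_k$. The covariance of $\Pi_s\alpha$ is $\Pi_s^2\Psi$, which is at most the covariance $\Psi$ of $\alpha$. So at every node, the error is at most that of Algorithm 1 after $k$ rounds. This proves the second claim. Since $\|H\|\le\sqrt2$, we also have
$$L(t)\le3\|F_k\|\rho_c^s.\tag{3}$$

(b) We use walk sums [10]. The Neumann series expresses $x_i^\star$ as an absolutely convergent sum over the walks from $i$. The series on the computation tree expresses $(W_k\alpha)_i$ as the sum over a subset of these walks, and the subset contains every walk of length at most $k$. Thus $|F_k|\le\sum_{j>k}\bar\Omega^j$ entrywise, and $\|F_k\|\le\kappa\rho^{k+1}$. Now apply (3).

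(c) The matrix on the computation tree is at least $\kappa^{-1}I$, by the argument for (1). Hence $\|(W_k\alpha)_i\|^2$ is at most $\kappa^2$ times the sum of $\|\alpha_j\|^2$ over the nodes of that tree. At most $4^k$ non-backtracking walks of length at most $k$ end at a given node. Summing over $i$ gives $\|W_k\|\le\kappa2^k$, so $\|F_k\|\le2\kappa2^k$. Finally, $s\ge\sqrt\kappa\,t/K$ gives $\rho_c^s\le e^{-t/K}$, and (3) completes the proof. ∎

**Reduction to Polynomials**

All our examples have the following form. Take a $d$-regular bipartite graph $\Gamma$. Replace each left vertex by a copy of one finite tree, and each right vertex by a copy of another. We call these trees *gadgets*. The edges of $\Gamma$ become *links* between gadgets, and the symmetries of each gadget act transitively on its links. The resulting network is denoted by $N(\Gamma)$.

Let $U$ consist of the left vertices, or of all vertices if the two gadgets are identical. Each $u\in U$ carries a *marked* scalar node, also called $u$, with $\Psi_{uu}\ge1$ and a distinguished scalar self measurement $z_u$. For $o,u\in U$, let $G_{ou}$ be the coefficient of $z_u$ in $x_o^\star$. Let $\mathrm{dist}(o,u)$ be their distance in $\Gamma$.

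For the infinite $d$-regular tree $\mathbb T$, the operator $\Psi$ is invertible on $\ell^2$ by (1). So $x_i^\star$ is defined in mean square, and (2) remains valid. On $N(\mathbb T)$ we put
$$S_j=\sum_{u\in U:\ \mathrm{dist}(o,u)=j}G_{ou},$$
which does not depend on $o$. This sum has at most $\nu_j\le d^j$ terms, where $\nu_0=1$ and $\nu_j=d(d-1)^{j-1}$.

Next we choose the finite graphs. Take a finite $d$-regular bipartite graph of girth greater than $2R+3$; a bipartite double cover of a graph from [11] will do. Form the graph on pairs $(v,\omega)$, where $v$ is a vertex and $\omega$ assigns a bit to each edge, and where crossing an edge flips its bit. Let $\Gamma_R$ be a connected component. It is $d$-regular and bipartite, and its girth is at least as large.

Let $\chi(o,u)$ be the number of bits in which $o$ and $u$ differ. A path of length at most $R$ flips no bit twice. Hence $\chi(o,u)=\mathrm{dist}(o,u)$ whenever $\mathrm{dist}(o,u)\le R$. For a matrix $M$ indexed by $U$, define
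$$p_M(r)=\frac1{|U|}\sum_{o,u\in U}M_{ou}\,r^{\chi(o,u)}.$$
Given $r\in[-1,1]$, take independent random signs $\epsilon_e$ with mean $r$, and put $\zeta_{(v,\omega)}=\prod_e\epsilon_e^{\omega_e}$. Then $p_M(r)=\mathbb E[\zeta^TM\zeta]/|U|$ and $\|\zeta\|^2=|U|$. Therefore
$$|p_M(r)|\le\|M\|\qquad(-1\le r\le1).\tag{4}$$
This is a finite version of Haagerup's positive definite kernel on trees [12]. Covers of this type were used for Hilbert space embeddings in [13].

**Lemma 1.** *Fix the gadgets and $t$. The following hold on $N(\Gamma_R)$ as $R\to\infty$, uniformly over nodes and estimators.*

- *(a) $\delta_i^\star(t)$ tends to its value $\delta^\star_{i,\mathbb T}(t)$ on $N(\mathbb T)$. An algorithm with slowdown $K$, on a class containing these networks and their connected subnetworks, has $\delta_i(t)\le C_0\delta^\star_{i,\mathbb T}(\lfloor t/K\rfloor)+o(1)$.*
- *(b) Suppose a $t$-round estimator has gain $L$ and error at most $\delta$ at the marked nodes. Then there is a polynomial $p(r)=\sum_jp_jr^j$ of degree at most $t$ such that*
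$$|p-p_G|\le L\quad\text{and}\quad|p|\le L+\sqrt\kappa\quad\text{on }[-1,1],$$
*and $|p_j-S_j|\le\sqrt{\nu_j}\,\delta+o(1)$ for each fixed $j$.*

**Proof.** Consider three networks: $N(\Gamma_R)$, $N(\mathbb T)$, and the acyclic network induced by the ball of radius $R+1$ around $i$ in $N(\Gamma_R)$. Deleting edges preserves Assumption 1. The three networks agree within distance $R$ of $i$, so they share the estimate $y_i(R)$. By (2), their values of $x_i^\star$ differ by $o(1)$ in mean square. A distributed algorithm gives the same $\hat x_i(t)$ on the first and third networks. This proves (a). It also shows that the sum of $G_{ou}$ over the sphere of radius $j$ tends to $S_j$.

For (b), put $M_{ou}=\mathbb E[\hat x_oz_u]$, and let $f$ be the restriction of $\hat x-x^\star$ to $U$. Since $\Psi_{uu}\ge1$, the map $f$ is $L$-Lipschitz in the Euclidean norm, and $\mathbb Ef_o^2\le\delta^2$. Gaussian integration by parts gives
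$$(M-G)_{ou}=\mathbb E[f_oz_u]=\mathbb E[\partial f_o/\partial z_u].$$
The last expression shows that $\|M-G\|\le L$. The middle one shows, by Bessel's inequality, that each row of $M-G$ has norm at most $\delta$.

By independence, $M_{ou}=0$ when $\mathrm{dist}(o,u)>t$. So for $R\ge t$, the polynomial $p=p_M$ has degree at most $t$, and $p_j$ is the average over $o$ of $\sum_{\mathrm{dist}(o,u)=j}M_{ou}$. The coefficient bound follows from the Cauchy–Schwarz inequality. The bounds on $[-1,1]$ follow from (4) and $\|G\|\le\sqrt\kappa$. ∎

We need two classical inequalities. The second belongs to the theory of incomplete polynomials [14, 15]. For $0\le\theta\le1$ and $w\ge1$, define
$$V_\theta(w)=\int_1^w\sqrt{\frac{u^2-\theta^2}{u^2-1}}\;\frac{du}u.$$

**Lemma 2.** *Let $p$ have degree at most $m$, with $|p|\le1$ on $[-1,1]$.*

- *(a) $|p_j|\le(em/j)^j$ for all $j\ge1$.*
- *(b) If $0<\theta<1$ and $p_j=0$ for all $j<\theta m$, then $|p(w)|\le e^{mV_\theta(w)}$ for all $w>1$.*

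**Proof.** We may assume $m\ge1$. Bernstein's growth inequality gives $|p(w)|\le(|w|+\sqrt{1+|w|^2})^m\le e^{m|w|}$ for complex $w$. Cauchy's estimate on the circle $|w|=j/m$ proves (a).

For (b), let $J=[-1,-\theta]\cup[\theta,1]$. Off $J$, let $\sigma(w)$ be the square root of $(w^2-\theta^2)/(w^2-1)$ with positive real part, and put
$$\phi(w)=\frac12\log\Big|\frac{\sigma+1}{\sigma-1}\Big|-\frac\theta2\log\Big|\frac{\sigma+\theta}{\sigma-\theta}\Big|.$$
This function is harmonic off $J\cup\{0\}$ and tends to zero on $J$. It equals $\theta\log|w|+O(1)$ near $0$ and $\log|w|+O(1)$ near infinity. Thus $\log|p|-m\phi$ is subharmonic and bounded above, with nonpositive boundary values on $J$. By the maximum principle it is nonpositive. For real $w>1$, differentiation gives $\phi'(w)=\sigma(w)/w$, so $\phi(w)=V_\theta(w)$. ∎

**Scalar Variables**

**Theorem 2.** *Every distributed algorithm with slowdown $K$ on $\mathcal C_1(\kappa)$ satisfies*
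$$\liminf_{t\to\infty}L(t)^{1/t}\ge\exp\big(-V_{1/K}(1/\rho)\big).$$
*For $K=1$ the right-hand side equals $\rho$, and Algorithm 1 attains it.*

**Proof.** Fix $0<\theta<1/K$ and $d>4$. Let each gadget be a single marked node with self weight $1-\rho$. Let each link measure $x_i-x_j$ with weight $\rho/d$. Then Assumption 1 holds, $D=I$, and $\Omega$ is $\rho/d$ times the adjacency matrix. Also,
$$G=\sqrt{1-\rho}\,\sum_{k\ge0}\Omega^k.\tag{5}$$
The adjacency operator of $\mathbb T$ has norm $2\sqrt{d-1}$. The $s$-round estimator $(I-\Omega^{s+1})x^\star$ therefore shows that $\delta^\star_{i,\mathbb T}(s)\le\sqrt\kappa\,(2/\sqrt d)^{s+1}$.

On $\mathbb T$, the row of $G$ at $o$ is radial and square summable. Solving its recurrence gives $G_{ou}=a\gamma^{\mathrm{dist}(o,u)}$, where $a>0$ and $\gamma$ is the smaller root of
$$\gamma=\frac\rho d\big(1+(d-1)\gamma^2\big).$$
Put $\lambda=(d-1)\gamma$. The row sums in (5) are finite, so $\lambda<1$. The equation for $\gamma$ then gives $\lambda\to\rho$ as $d\to\infty$. Moreover,
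$$S(r):=\sum_jS_jr^j=\frac{a(1+\gamma r)}{1-\lambda r}.$$
The terms of (5) with $k\le R$ contribute equally to $p_G$ and to $S$. The other terms have total row sum $O(\rho^R)$. Hence $p_G\to S$ uniformly on $[-1,1]$ as $R\to\infty$.

Fix $t$ and put $\varepsilon=2C_0\sqrt\kappa\,(2/\sqrt d)^{t/K}$. For large $R$, Lemma 1 gives a polynomial $p$ of degree at most $t$ with $|p-S|\le L(t)+\varepsilon$ on $[-1,1]$ and $|p_j-S_j|\le d^{j/2}\varepsilon$ for $j\le t$. Consider
$$Q(r)=(1-\lambda r)p(r)-a(1+\gamma r)=(1-\lambda r)(p(r)-S(r)).$$
It has degree at most $m=t+1$ and satisfies
$$|Q(1/\lambda)|\ge a,\qquad\max_{[-1,1]}|Q|\le2L(t)+2\varepsilon,\qquad|Q_j|\le2d^{j/2}\varepsilon\quad(j\le t).$$
On $|r|\le1/\lambda$, the terms of $Q$ of degree less than $\theta m$ have total modulus at most
$$\xi_t=2m\varepsilon\,(\sqrt d/\lambda)^{\theta m}\ge\varepsilon.$$
Remove these terms and apply Lemma 2(b) to the rest. This gives
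$$a-\xi_t\le e^{mV_\theta(1/\lambda)}\big(2L(t)+3\xi_t\big).$$
As $t\to\infty$, we have $\xi_t^{1/t}\to2^{1/K}\lambda^{-\theta}d^{-(1/K-\theta)/2}$. For large $d$, this limit is less than $e^{-V_\theta(1/\lambda)}$. It follows that $\liminf L(t)^{1/t}\ge e^{-V_\theta(1/\lambda)}$. Let $d\to\infty$ and then $\theta\to1/K$.

The last claim follows from $V_1(w)=\log w$ and Theorem 1. ∎

**Remark 2.** For every finite $K$, the bound is strictly larger than the Chebyshev rate $\rho_c=e^{-V_0(1/\rho)}$. Thus an algorithm with the Chebyshev rate has no finite slowdown. On the other hand, Theorem 1(b) shows that any $K>1$ permits a rate below $\rho$.

**Vector Variables**

We alternate gadgets that copy a value with gadgets that add values. This alternation also underlies the known instability of message passing for measurement matrices with nonzero mean [16]. The weights below realise it in dimension two, with $\kappa$ proportional to the number of links of a gadget.

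Let $d=2^h$ with $h\ge2$. Each gadget is a complete binary tree with $2^{h-l}$ nodes at level $l$, for $1\le l\le h$. A node at level $l$ has two downward edges of level $l-1$. The $d$ edges of level $0$ are the links.

- *Copy gadgets* replace the left vertices. Each node at level $l$ is scalar and has self weight $2^{l/2}/(10d)$. An internal edge of level $l$ measures $x_i-x_j$ with weight $10\cdot2^{l/2}$. The root is marked, and its distinguished measurement is an additional self measurement of weight $1$.
- *Sum gadgets* replace the right vertices. The variable of node $i$ has one coordinate $x_{i,e}$ for each incident edge, and these coordinates sum to zero. Its dimension is thus at most two. At level $l$, each coordinate has self weight $2^{-l/2}/(10d)$. An internal edge $e$ of level $l$ measures $x_{i,e}+x_{j,e}$ with weight $10\cdot2^{-l/2}$.
- A link $e$ from a copy node $i$ to a sum node $j$ measures $x_i-x_{j,e}$ with weight $1$.

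At every node, the edge part of $\Psi_{ii}$ is at most $300d$ times the self part. So Assumption 1 holds whenever $\kappa\ge301d$.

The next lemma shows that distant coefficients of $x_i^\star$ have a small sum of squares but a very large sum.

**Lemma 3.** *Let $\kappa\ge301d$. On $N(\mathbb T)$, for all nodes $i$ and all $k\ge1$,*
$$\delta^\star_{i,\mathbb T}(4hk)^2\le2\kappa\,(0.84)^{k-1},\qquad|S_{2k}|\ge\frac15\Big(\frac d{900}\Big)^k.$$

**Proof.** When an edge $e$ is crossed into a node $j$, call $x_j$ or $x_{j,e}$ the *entry value*. Let $Y$ be the least energy of the part of the tree beyond $e$, excluding $e$ itself, when the entry value is $1$. We repeatedly use $\sum_{l\ge1}2^{-l/2}<5/2$.

*Step 1: bounds on $Y$.* In a sum gadget, a unit flow makes all internal edge terms vanish. We use such a flow and set the variables beyond the gadget to zero.

If the gadget is traversed downward through an edge of level $l$, split the flow equally among the $2^l$ links below. These links cost $2^{-l}$. If it is traversed upward, send the flow to the root and split it equally among the $d/2$ links of the other half. These links cost $2/d$. In both cases the squared coordinates on each level sum to less than $4$, so the self terms cost at most $1/d$. Hence
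$$Y\le3/d\ \text{ on entering a sum gadget},\qquad Y\le3\cdot2^{-l}\ \text{ on its internal edges of level }l.$$

In a copy gadget, give every node beyond $e$ the value $1$. Continue into each following sum gadget with entry value $1$. This gives
$$Y\le1+\tfrac14+d\cdot\tfrac3d<5$$
for every edge leading into a copy node. The same choice shows that the least total energy subject to $x_o=1$ is less than $5$ at a marked node $o$. Thus $(\Psi^{-1})_{oo}\ge1/5$.

*Step 2: decay.* Let $b$ be supported at $i$ with $b^TD^{-1}b=1$, and put $g=\Psi^{-1}b$. The coefficient vector of $b^Tx^\star$ is $Hg$, and $\|Hg\|^2\le\kappa$. Since $g$ minimises $\|Hx\|^2-2b^Tx$, it minimises the energy beyond each edge directed away from $i$, given the entry value.

Consider a copy gadget that does not contain $i$ and is entered with value $\beta$. The energy in and beyond it is at most $5\beta^2$. Apply the Cauchy–Schwarz inequality to the path from the entry to the root and to the root's distinguished measurement. It shows that the energy inside the gadget is at least $\beta^2/(1+\frac14)$. So at most a fraction $0.84$ of the energy lies beyond the gadget.

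It follows that the energy in and beyond the $k$-th copy gadgets on the paths from $i$ totals at most $\kappa(0.84)^{k-1}$. All other measurements are held within distance $4hk$ of $i$. Summing over at most two $D^{-1}$-orthonormal vectors $b$ gives the first inequality.

*Step 3: growth.* Let $g$ be the column of $\Psi^{-1}$ at a marked node $o$. Then $G_{ou}=g_u$ and $g_o\ge1/5$. Crossing an edge of weight $w$ away from $o$ multiplies the magnitude of the value by
$$\frac w{w+Y}\ge e^{-Y/w}.$$
A path crosses each level of a gadget at most twice. By Step 1, the product of these factors is at least $e^{-5/2}$ inside a copy gadget and at least $e^{-3/2}$ inside a sum gadget. The factor is at least $1/2$ on a link into a sum gadget and at least $1/6$ on a link into a copy gadget.

At a sum node with entry value $\beta$, the outgoing coordinates minimise a positive diagonal quadratic form subject to their sum being $-\beta$. They therefore all have the sign of $-\beta$. The next internal edge reverses the sign again. So the exit values of a sum gadget entered with value $\beta$ all have the sign of $-\beta$, and their total magnitude is at least $e^{-3/2}|\beta|$.

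Links and copy gadgets preserve signs, and a copy gadget passes its value to at least $d-1\ge3d/4$ links. Hence all terms of $S_{2k}$ have sign $(-1)^k$. The initial descent from $o$ and the final ascent to $u$ together cross each level twice, so they count as one copy gadget. We conclude that
$$|S_{2k}|\ge\frac15\Big(\frac{3d}4\cdot\frac{e^{-4}}{12}\Big)^k\ge\frac15\Big(\frac d{900}\Big)^k.\qquad∎$$

We can now prove the main result.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for every $\kappa\ge2\cdot10^4$.*

- *(a) For every $0<\delta\le1/\kappa$, there is a network in $\mathcal C_2(\kappa)$ on which Algorithm 1 reaches $\max_i\delta_i\le\delta$ within $C\log\kappa\,\log(1/\delta)$ rounds. On the same network, every $t$-round estimator with $\max_i\delta_i\le\delta$ and gain at most $1/\delta$ has*
$$t\ge c\sqrt\kappa\,\log(1/\delta).$$
- *(b) Every distributed algorithm on $\mathcal C_2(\kappa)$ with slowdown $K\le c\sqrt\kappa/\log\kappa$ is unstable. For all sufficiently large $t$, it satisfies*
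$$L(t)\ge\exp\Big(\frac{ct}{K\log\kappa}\Big).$$

**Proof.** Let $d=2^h$ be the largest power of two with $301d\le\kappa$. Then $d>\kappa/602$ and $h\le\log_2\kappa$. We use $N(\Gamma_R)$ with $R$ sufficiently large.

(a) By Lemma 3 and $\delta\le1/\kappa$, there is $t_0=O(\log\kappa\,\log(1/\delta))$ with $\sqrt{2\kappa}\,\delta^\star_{i,\mathbb T}(t_0)\le\delta/2$ for all $i$. Lemma 1(a) and Theorem 1(a) give the claim for Algorithm 1.

For the lower bound, it suffices to consider $t\le\sqrt\kappa\log(1/\delta)$, so one choice of $R$ serves for all $t$. Let $k$ be the largest integer with $20\delta\le900^{-k}$. Then $k\ge1$, and
$$1/\delta<20\cdot900^{k+1}\le900^{3k}.\tag{6}$$
Let $p$ be the polynomial of Lemma 1(b). By Lemma 3, for large $R$,
$$|p_{2k}|\ge\frac15\Big(\frac d{900}\Big)^k-2\delta d^k\ge\frac1{10}\Big(\frac d{900}\Big)^k.$$
On $[-1,1]$ we have $|p|\le1/\delta+\sqrt\kappa\le2/\delta$. Lemma 2(a) and (6) now give
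$$\frac1{10}\Big(\frac d{900}\Big)^k\le40\cdot900^{k+1}\Big(\frac{et}{2k}\Big)^{2k}.$$
Since $400\cdot900\le900^{2k}$, this implies $t\ge2k\sqrt d/(900^2e)$. Using (6) again, we obtain
$$t\ge c_1\sqrt\kappa\,\log(1/\delta)\tag{7}$$
for an absolute constant $c_1>0$.

(b) Put $\delta=\exp(-c_2t/(K\log\kappa))$, where $c_2>0$ is a small absolute constant. By Lemma 3, all sufficiently large $t$ satisfy $\delta\le1/\kappa$ and $C_0\delta^\star_{i,\mathbb T}(\lfloor t/K\rfloor)\le\delta/2$ for every $i$. By Lemma 1(a), the algorithm then has error at most $\delta$ on $N(\Gamma_R)$ for large $R$.

If $L(t)\le1/\delta$, then (7) gives $K\ge c_1c_2\sqrt\kappa/\log\kappa$. Both parts follow with $c=\min\{c_1,c_2,c_1c_2/2\}$. ∎

**Remark 3.** By (2), the Chebyshev iteration brings both the error and the gain below $\delta$ in $O(\sqrt\kappa\log(1/\delta))$ rounds on all of $\mathcal C_2(\kappa)$. So the lower bound in (a) is tight up to a constant. The information needed is only $O(\log\kappa\,\log(1/\delta))$ hops away, yet no estimator of moderate gain can use this to beat the order of the Chebyshev iteration.

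**Remark 4.** Theorems 2 and 3(b) concern bounds that are uniform over networks. The network that exhibits a large gain depends on $t$ and is very large. A statement about divergence on one fixed network is impossible in this generality, because nodes with identifiers can eventually collect all the measurements.

## 4 Example

The constants in Theorem 3 are not optimised. If larger dimensions and degrees are allowed, an exactly solvable example gives moderate constants and removes the factor $\log\kappa$.

Let $d=q+1$, and let each gadget be a single node. A left node is scalar and marked, with self weight $w_1=(q+3)/(4q+3)$. A right node has $q+1$ coordinates summing to zero, each with self weight $w_2=1/(4q+4)$. Links measure $x_i-x_{j,e}$ with weight $1$. Assumption 1 holds with $\kappa=4q+5$.

On $N(\mathbb T)$, the values of $Y$ on entering a left node and a right node satisfy
$$Y_1=w_1+\frac{qY_2}{1+Y_2},\qquad Y_2=w_2+\frac1q\Big(w_2+\frac{Y_1}{1+Y_1}\Big).$$
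The composite map is concave and positive at zero, so it has only one positive fixed point. This is $Y_1=1$, $Y_2=3/(4q)$. At distance $2k$ we therefore have
$$G_{ou}=G_{oo}(-\tau)^k,\qquad\tau=\frac1{q(1+Y_1)(1+Y_2)}=\frac2{4q+3}.$$
It follows that $\delta^\star_{o,\mathbb T}(2k)=O((q\tau)^k)$, where $q\tau<1/2$. It also follows that $|S_{2k}|\ge G_{oo}\lambda^{2k}$, where $\lambda=q\sqrt\tau$.

Consider an algorithm with slowdown $K$ on all networks that satisfy Assumption 1 with this $\kappa$. Put $k=\lfloor t/(2K)\rfloor-k_0$, where $k_0$ is a large constant. Since $\sqrt{\nu_{2k}}=O(q^k)$, Lemma 1 gives $|p_{2k}|\ge G_{oo}\lambda^{2k}/2$. Lemma 2(a) then gives
$$\liminf_{t\to\infty}\big(L(t)+\sqrt\kappa\big)^{1/t}\ge\Big(\frac\lambda{eK}\Big)^{1/K}.$$
Stability thus requires $K\ge\lambda/e$, which is at least $\sqrt\kappa/8$ when $q\ge30$.

For $q=100$, we have $\kappa=405$ and $\lambda>7$. The error of Algorithm 1 at the marked nodes of the tree is $O(2^{-t/2})$. Nevertheless, every algorithm with slowdown 1 has $L(t)\ge2.5^t$ for large $t$.

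## 5 Conclusion

We have examined whether $t$-hop accuracy and uniform stability can be combined in distributed WLS estimation under Assumption 1. For scalar variables Gaussian BP combines them, and over unrestricted degrees no equally accurate algorithm has a better worst-case rate. For dimension two, degree three and large $\kappa$, no algorithm combines them: the least slowdown compatible with stability lies between $c\sqrt\kappa/\log\kappa$ and $1+\sqrt\kappa$. Closing this logarithmic gap remains open, as does finding the exact scalar rate for $1<K<\infty$.
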